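# Robust Counterparts Beyond Semidefinite Programming: Lower Bounds for Convex Programs of Low Degree

Claude

*Autonomous unpublished manuscript*

We study how well a robust counterpart can be approximated by an explicit convex program whose constraints need not be semidefinite representable. The program has at most $r$ variables, auxiliary ones included, and at most $r$ constraints. Each constraint is a linear matrix inequality of order at most $r$, an arbitrary closed convex set whose boundary has algebraic degree at most $q\le r$, or an arbitrary closed convex condition on $q$ affine forms. Put $\Lambda=q\ln r$. We show that if such a program accepts almost all vertices of a cube, then one polynomial inequality of degree $O(\Lambda^2)$ certifies the feasibility of most vertices, after scaling by $O(\Lambda^{5/2})$. Unconditional worst-case lower bounds on conservativeness follow. For $l\times l$ matrix inequalities with $k$-dimensional ellipsoidal uncertainty, the bound is of order $\min(k,l)^{1/4}/\Lambda^4$. Up to a factor $O(\Lambda^4)$, programs of this class also cannot improve on John's ellipsoid for general symmetric uncertainty sets, or on the matrix cube theorem.

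*AMS subject classification.* Primary: 90C17, 90C25, 68Q17.

*Key words.* Robust optimization, level of conservativeness, extended formulations, convex semialgebraic sets, semidefinite programming.

## 1 Introduction

**Approximate robust counterparts.** Consider a convex constraint on a design vector $x\in\mathbf R^N$ whose data are affected by a perturbation from a convex set $\mathcal V\ni0$. Let $G_*(\rho)$ be the set of designs which satisfy the constraint for all perturbations from $\rho\mathcal V$. Following Ben-Tal and Nemirovski (1998), we call a program $(\Pi)$ in $x$ and auxiliary variables an *approximate robust counterpart* if the projection $G^+$ of its feasible set onto the $x$-space lies in $G_*(1)$. Its *level of conservativeness* is

$$\mathrm{cons}(\Pi)=\inf\{\rho\ge1: G_*(\rho)\subset G^+\}.$$

**Motivation.** The aim set in that paper is to turn robust counterparts, which are semi-infinite, into explicit convex programs. For an $l\times l$ linear matrix inequality (LMI) with $k$-dimensional ellipsoidal uncertainty, the authors prove that the exact counterpart is NP-hard. They then construct a semidefinite approximation with conservativeness $\min(\sqrt k,\sqrt l)$.

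Can some other explicit convex program have bounded conservativeness? Lower bounds for semidefinite formulations cannot settle this. A convex semialgebraic set need not have a semidefinite representation of any size (Scheiderer (2018)), even if it is a hyperbolicity cone (OpenAI (2026b)). A new kind of convex constraint might therefore succeed where LMIs fail. We show that this does not happen for constraints of moderate algebraic degree, whatever their structure.

**Explicit convex programs.** We work with the following class.

**Definition 1.1** *Let $q\ge1$ and $r\ge\max(q,3)$ be integers. A program has* format $(r,q)$ *if it has at most $r$ variables and its feasible set is the intersection of at most $r$ closed convex sets $K$, each of one of the following types:*

(a) *$K$ is the solution set of an LMI of order at most $r$;*

(b) *some polynomial of degree at most $q$ vanishes on the relative boundary of $K$, but not on all of $K$;*

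(c) *$K$ is the inverse image of a closed convex subset of $\mathbf R^q$ under an affine mapping.*

*The* index *of the format is $\Lambda=q\ln r$.*

Type (b) contains every closed convex set described by a Boolean combination of polynomial inequalities whose degrees sum to at most $q$. To see this, multiply those polynomials which do not vanish identically on the set. In particular, it contains linear equations, convex polynomial constraints of degree at most $q$, and hyperbolicity cones of degree at most $q$. No certificate of convexity is required. Type (c) with $q=3$ contains the exponential and power cones, and so covers geometric programming. The coefficients are arbitrary real numbers and need not be efficiently computable.

**Previous work.** Superpolynomial lower bounds for semidefinite formulations of explicit polytopes begin with Lee, Raghavendra and Steurer (2015), who approximate positive semidefinite matrix functions by squares of low degree. Exponential and nearly exponential bounds appear in OpenAI (2026a), Kothari and Lin (2026) and the preprint arXiv:2612.35578. The last uses bounded independence, as we do in Sections 3.1 and 3.3.2. Brown-Cohen and Raghavendra (2019) compare random and planted instances to bound linear formulations. Saunderson (2020) gives obstructions to exact representations by cones with short chains of faces.

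Robust feasibility of an LMI under ellipsoidal uncertainty is a question about the injective norm of a tensor of order three. For this and related norms, Harrow, Natarajan and Wu (2019) and Gharibian, Hecht and Rudolph (2026) bound the size of accurate semidefinite approximations, and Ghosh (2026) treats linear ones. The exponent $1/4$ is familiar from the sum-of-squares hierarchy on random tensors (Hopkins et al. (2017)) and from conditional hardness results (Tang, Han and Zhang (2026)).

Our main contribution is the treatment of type (b), for which we know of no earlier inapproximability result in explicit problems. It rests on a stopping-time argument and uses neither duality nor sums of squares. One ingredient is borrowed: a polynomial is nearly constant near a typical Gaussian point. This "local hyperconcentration" is due to O'Donnell, Servedio and Tan (2020), Kane, and Kelley and Meka (2022). Diakonikolas et al. (2025) use related estimates against tests based on the sign of a polynomial.

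**Summary of results.** Theorem 2.1 replaces a program of format $(r,q)$, on most vertices of a cube, by one polynomial inequality without auxiliary variables. From it we obtain uncertain constraints for which every approximate robust counterpart of format $(r,q)$ obeys the following bounds. Here $c>0$ is an absolute constant.

- For a linear inequality whose perturbation set is an explicit symmetric polytope in $\mathbf R^k$, chosen according to $\Lambda$, we have $\mathrm{cons}(\Pi)\ge c\sqrt k/\Lambda^4$. One ellipsoid achieves $\sqrt k$ (Section 3.1).
- For a conic quadratic inequality with budgeted uncertainty in $\mathbf R^k$, we have $\mathrm{cons}(\Pi)\ge ck^{1/8}/(\Lambda^4\sqrt{\ln k})$ (Section 3.2).
- For an $l\times l$ LMI with $k$-dimensional ellipsoidal uncertainty, we have $\mathrm{cons}(\Pi)\ge c\min(k,l)^{1/4}/\Lambda^4$ (Section 3.3.1).
- For an LMI with interval uncertainty and perturbation matrices of rank at most $2\mu$, we have $\mathrm{cons}(\Pi)\ge c\sqrt\mu/\Lambda^4$. The matrix cube theorem achieves $O(\sqrt\mu)$ (Section 3.3.2).

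For programs of polynomial size and bounded $q$, the factor $\Lambda^4$ is polylogarithmic. We do not prove that the exponents $1/8$ and $1/4$ are attained. We also claim nothing about constraints outside Definition 1.1, such as general hyperbolicity cones of large degree.

## 2 Convex programs and polynomial inequalities

Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line. The norm $\|\cdot\|$ is Euclidean, also for matrices and tensors. We write $\|\cd\|$-free symbols $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_{L^s}$ for the $L^s$ norm of a random quantity. The letters $g,g',g_1,\dots$ stand for independent standard Gaussian vectors in $\mathbf R^N$.

Let $\Omega=\{-1,1\}^N$, with the uniform distribution. A function $z$ on $\Omega$ is identified with its multilinear extension $z(\theta)=\sum_S\hat z(S)\theta^S$, where $\theta^S=\prod_{i\in S}\theta_i$. For $\theta\in[-1,1]^N$, the value $z(\theta)$ is a convex combination of the values on $\Omega$.

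We use three standard inequalities (O'Donnell (2014), Chapters 9 and 11). Let $h$ be a polynomial of degree at most $J$ on $\Omega$ or on Gaussian space. Let $h_j$ be its Fourier or Hermite component of degree $j$. Then

$$\|h\|_{L^s}^2\le\sum_j(s-1)^j\|h_j\|_{L^2}^2\qquad(s\ge2),\tag{1}$$

$$\sum_j(s-1)^j\|h_j\|_{L^2}^2\le\|h\|_{L^s}^2\quad(1\le s\le2),\qquad \|h\|_{L^2}\le e^J\|h\|_{L^1}.\tag{2}$$

By Minkowski's inequality, (1) also holds for $h$ with values in a Euclidean space.

### 2.1 The main result

**Theorem 2.1** *There is an absolute constant $C_0$ with the following property. Let $G\subset\mathbf R^N$ be the projection, onto the first $N$ variables, of the feasible set of a program of format $(r,q)$. Assume that $G$ misses at most a fraction $1/(2000N)$ of $\Omega$. Then there is a polynomial $Q$ of degree at most $C_0\Lambda^2$, nonnegative on $\Omega$, such that $\mathbf E\,Q\le1/100$ and*

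$$x\in\Omega,\quad Q(x)\le1\quad\Longrightarrow\quad x\in C_0\Lambda^{5/2}\,G.$$

The proof occupies the rest of this subsection and the next three. We begin by normalizing the auxiliary variables with John's theorem, a device used for semidefinite factorizations by Briët, Dadush and Pokutta (2015).

Let $\Omega'=\{x\in\Omega:\pm x\in G\}$. This set is symmetric and misses at most a fraction $1/(1000N)$ of $\Omega$. For a unit vector $a$, the Paley–Zygmund inequality gives $|a^Tx|\ge1/2$ on at least $3/16$ of $\Omega$. Hence

$$\{x:\|x\|\le1/2\}\subset\mathrm{Conv}\,\Omega'\subset G.\tag{3}$$

Let $\pi$ be the projection in the theorem. For each $x\in\Omega'$ choose a feasible point $z(x)$ with $\pi(z(x))=x$. Let $Z$ be the convex hull of these points, and let $E$ be its affine hull. By John's theorem, we can choose an origin and a Euclidean structure on $E$ so that the unit ball $B$ satisfies

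$$B\subset Z\subset rB.$$

From now on we work in $E$, where $\pi$ is an affine mapping with $\pi(0)\in\mathrm{Conv}\,\Omega'$. Put $z(x)=0$ for $x\notin\Omega'$, so that $z$ maps $\Omega$ into $Z$.

A closed convex set $K$ with $Z\subset K\subset E$ has the gauge $\varphi_K(w)=\inf\{t>0:w\in tK\}$. This function is sublinear, and $\varphi_K(w)\le\|w\|$. For an integer $d\ge1$ to be chosen later, let

$$F(\theta)=\sum_{|S|\le d}\hat z(S)\theta^S .$$

Our candidate solution for a vertex $x$ is $F(\beta x)$, with a small $\beta>0$. For each constraint $K$, we shall bound $\varphi_K(F(\beta x))$ by a constant plus a nonnegative polynomial of low degree and small mean.

### 2.2 Convex constraints of low degree

The first two lemmas are a version of local hyperconcentration; compare also Kane (2014). We use the following classical inequality (Borwein and Erdélyi (1995), Section 5.6). For a real univariate polynomial $R$ of degree at most $n$ and $t>0$, the set $\{u\in\mathbf R:|R'(u)|>t|R(u)|\}$ has Lebesgue measure at most $Cn/t$.

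**Lemma 2.1** *There is an absolute constant $C_1\ge1$ with the following property. Let $P$ be a nonzero polynomial mapping of degree at most $D$, $D\ge1$, from $\mathbf R^N$ into a Euclidean space. With probability at least $1/2$, we have $P(g)\ne0$ and $\|\nabla P(g)\|\le C_1D\|P(g)\|$.*

**Proof.** First let $\psi$ be a scalar polynomial of degree at most $D$, and put $\phi(\omega)=\psi(g\cos\omega+g'\sin\omega)$. For every $\omega$, the pair $(\phi(\omega),\phi'(\omega))$ has the distribution of $(\psi(g),\nabla\psi(g)^Tg')$.

With $u=\tan(\omega/2)$ we have $\phi=R(u)/(1+u^2)^D$, where $\deg R\le2D$. Thus $|\phi'/\phi|\le|R'/R|+D$ for $|\omega|\le\pi/2$. Averaging over these $\omega$ and using the quoted inequality gives

$$\mathrm{Prob}\{|\nabla\psi(g)^Tg'|>t|\psi(g)|\}\le CD/t\qquad(t\ge2D).\tag{4}$$

Now take $\psi=v^TP$, where $v$ is a further independent standard Gaussian vector, and condition on $g$. The variable $v^T\nabla P(g)g'$ has second moment $\|\nabla P(g)\|^2$ and fourth moment at most $9\|\nabla P(g)\|^4$. By the Paley–Zygmund inequality, its modulus is at least $\|\nabla P(g)\|/2$ with probability at least $1/16$. Also, $|v^TP(g)|\le3\|P(g)\|$ with probability at least $0.99$.

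So whenever $\|\nabla P(g)\|>6t\|P(g)\|$, the event in (4) has conditional probability at least $1/20$. Therefore

$$\mathrm{Prob}\{\|\nabla P(g)\|>6t\|P(g)\|\}\le20CD/t.$$

Take $t$ to be a large multiple of $D$, and note that $P(g)\neq0$ almost surely. ∎

**Lemma 2.2** *Let $\psi$ be a nonzero polynomial of degree at most $D$ on $\mathbf R^N$. Let $L\ge1$ be an integer and let $0<\kappa\le\sigma/(3C_1D\sqrt L)$. Put $\bar\psi(b)=\mathbf E\,\psi(b+\kappa g)$, and call $b$* flat *if*

$$\bar\psi(b)\ne0\quad\text{and}\quad\mathbf E\left(\frac{\psi(b+\kappa g)}{\bar\psi(b)}-1\right)^{2L}\le2^{-L}.$$

*Then, for every $a\in\mathbf R^N$, the point $a+\sigma g'$ is flat with probability at least $1/2$.*

**Proof.** The polynomial $\bar\psi$ has the same leading terms as $\psi$, so it is nonzero. Let $\lambda=\kappa\sqrt{2L}$, and set

$$P(b)=\left(\lambda^j\nabla^j\bar\psi(b)/\sqrt{j!}\right)_{j=0}^D,\qquad w_j(b)=\lambda^{2j}\|\nabla^j\bar\psi(b)\|^2/j!.$$

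Then $\|P\|^2=\sum_jw_j$ and $\lambda^2\|\nabla P\|^2=\sum_jjw_j$. Apply Lemma 2.1 to $P(a+\sigma\,\cdot)$. With probability at least $1/2$, at the point $b=a+\sigma g'$ we have $P\ne0$ and

$$\sum_{j\ge1}w_j\le(\lambda C_1D/\sigma)^2\sum_{j\ge0}w_j\le\frac13\sum_{j\ge0}w_j.$$

In this case $w_0=\bar\psi(b)^2>0$ and $\sum_{j\ge1}w_j\le w_0/2$.

The Hermite component of degree $j$ of $\psi(b+\kappa\,\cdot)$ has squared norm $\kappa^{2j}\|\nabla^j\bar\psi(b)\|^2/j!$. By (1),

$$\|\psi(b+\kappa g)-\bar\psi(b)\|_{L^{2L}}^2\le\sum_{j\ge1}w_j\le\bar\psi(b)^2/2.\qquad∎$$

The polynomial in Definition 1.1(b) may vanish on all of $E$. The next lemma removes this difficulty, so no Slater condition is needed.

**Lemma 2.3** *Let $K$ be a constraint of type* (b). *There is a nonzero polynomial $f$ on $E$, of degree at most $q$, such that*

$(*)$ *every continuous path $[0,1]\to E$ which starts in $K$ and avoids the zeros of $f$ stays in $K$.*

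**Proof.** Let $h$ be the polynomial from the definition. Choose $w^0$ in the relative interior of $K$ with $h(w^0)\ne0$. For $w\in E$, write $h((1-t)w+tw^0)=\sum_at^af_a(w)$. Setting $t=1$ shows that not all $f_a$ are zero. Let $f$ be the first nonzero one.

Let $w(s)$ be a path as in $(*)$. By compactness, for all small $t>0$ the path $(1-t)w(s)+tw^0$ avoids the zeros of $h$. It lies in the affine hull of $K$ and starts in the relative interior of $K$, so it stays there. Now let $t\to0$. ∎

We come to the central step. We run a random walk until it reaches a flat point. Near that point the boundary polynomial rarely vanishes, so a path can rarely leave $K$. Convexity then carries this information back to the starting point of the walk.

**Proposition 2.1** *Let $K$ be closed and convex, with $Z\subset K\subset E$. Assume that $(*)$ holds for a nonzero polynomial $f$ of degree at most $q'$, where $q'\ge1$. Let $1\le L\le d$ be an integer, let $D=q'd$, and let $0<\beta\le1/(8C_1DL^{3/2})$. Then there is a polynomial $Q_K\ge0$ of degree at most $2LD$ such that*

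$$\varphi_K(F(\beta x))\le4+Q_K(x)\quad(x\in\Omega),\qquad\mathbf E\,Q_K\le9r^2LD\,2^{-L/2}.$$

**Proof.** Put $\sigma=1/(2L)$ and $\kappa=\beta\sqrt{\pi/2}$. These satisfy the assumption of Lemma 2.2. Let $b_s=\sigma(g_1+\dots+g_s)$.

*Step 1: typical points.* For $s\le L$, the coordinates of $\theta=b_s+\kappa g$ are independent centered Gaussian variables of variance at most $1/(2L)$. Hence $\theta\in[-1,1]^N$, and so $z(\theta)\in K$, except with probability $2Ne^{-L}$. Orthogonality of the monomials $\theta^S$ gives

$$\mathbf E\|F(\theta)\|^2\le r^2,\qquad\mathbf E\|F(\theta)-z(\theta)\|^2\le r^22^{-d}.$$

Since $2N\le r^2$ and $d\ge L$, it follows that

$$\mathrm{Prob}\{\varphi_K(F(b_s+\kappa g))>2\}\le2r^22^{-L}.\tag{5}$$

*Step 2: stopping.* Choose $v\in B$ with $f((F(0)+v)/3)\ne0$. Then

$$\psi(\theta)=f\big((F(\theta)+v)/3\big)$$

is a nonzero polynomial of degree at most $D$. Let $\tau$ be the first $s\in\{1,\dots,L\}$ for which $b_s$ is flat for $\psi$, with $\tau=L$ if there is none. By Lemma 2.2, applied conditionally at each step, $b_\tau$ is flat except with probability $2^{-L}$.

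Fix an arbitrary $u\in\mathbf R^N$ and put $Y(u)=F(b_\tau+\kappa u)$. Since $F$ is multilinear, $F(b_s+\kappa u)$ is a martingale in $s$. Optional stopping gives

$$\mathbf E\,Y(u)=F(\kappa u),\qquad\mathbf E\|Y(u)\|^2\le H(u):=\mathbf E\|F(b_L+\kappa u)\|^2.\tag{6}$$

Here $H$ is a nonnegative polynomial of degree at most $2d$, and $\mathbf E\,H(g)\le r^2$.

*Step 3: a path to $u$.* Put $\Delta(u)=\psi(b_\tau+\kappa u)/\bar\psi(b_\tau)-1$ if $b_\tau$ is flat, and $\Delta=0$ otherwise. Let $u_\omega=g'\cos\omega+u\sin\omega$. Let $\mathcal E$ be the event that

$$b_\tau\text{ is flat},\qquad\varphi_K(Y(g'))\le2,\qquad\max_\omega|\Delta(u_\omega)|<1.$$

On $\mathcal E$, the path $(Y(u_\omega)+v)/3$, $0\le\omega\le\pi/2$, starts in $K$ and avoids the zeros of $f$. By $(*)$ it ends in $K$. Thus

$$\varphi_K(Y(u))\le4\quad\text{on }\mathcal E.\tag{7}$$

The maximum of a nonnegative trigonometric polynomial of degree $n$ is at most $2n+1$ times its mean, because each Fourier coefficient is bounded by the mean. Apply this to $\Delta(u_\omega)^{2L}$, and sum (5) over $s$. We get

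$$\mathrm{Prob}(\mathcal E^c)\le W(u):=(1+2Lr^2)2^{-L}+\frac{4LD+1}{2\pi}\int_0^{2\pi}\mathbf E\,\Delta(u_\omega)^{2L}\,d\omega.$$

The stopping time does not depend on $u$, and flatness bounds the coefficients of $\Delta$ uniformly. Hence $W$ is a nonnegative polynomial in $u$ of degree at most $2LD$. When $u=g$, each $u_\omega$ is standard Gaussian and independent of $b_\tau$. Therefore

$$\mathbf E\,W(g)\le(2+2Lr^2+4LD)2^{-L}\le8r^2LD\,2^{-L}.$$

*Step 4: averaging.* By convexity of $\varphi_K$, (6), (7) and the Cauchy–Schwarz inequality,

$$\varphi_K(F(\kappa u))\le\mathbf E\,\varphi_K(Y(u))\le4+\sqrt{H(u)W(u)}\le4+\tilde Q(u),$$

where $\tilde Q=2^{-L/2}H+2^{L/2}W$.

For $x\in\Omega$, let $u(x)=(x_i|\gamma_i|)_{i=1}^N$, where the $\gamma_i$ are independent standard Gaussian variables. By multilinearity, $\mathbf E_\gamma F(\kappa u(x))=F(\beta x)$. By convexity again, $Q_K(x)=\mathbf E_\gamma\tilde Q(u(x))$ satisfies the required inequality. For uniform $x$ the vector $u(x)$ is standard Gaussian, so $\mathbf E\,Q_K=\mathbf E\,\tilde Q(g)\le9r^2LD\,2^{-L/2}$. ∎

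### 2.3 Linear matrix inequalities

The boundary of an LMI of order $r$ may have degree $r$, which is too large for Proposition 2.1. Here we approximate by a square of low degree, as in Lee, Raghavendra and Steurer (2015). We obtain the square from a two-point trace inequality, in the manner of matrix hypercontractivity (Ben-Aroya, Regev and de Wolf (2008)).

**Lemma 2.4** *Let $A(x)\succeq0$ for $x\in\Omega$. Let $1<p\le2$, $\lambda=\sqrt{1-1/p}$ and $0<\beta\le1$. There is a block matrix $\Gamma=(\Gamma_{ST})_{S,T\subset\{1,\dots,N\}}\succeq0$ such that $\mathrm{Tr}\,\Gamma^p\le\mathbf E\,\mathrm{Tr}\,A^p$ and*

$$A(\beta x)=\sum_{S,T}(\beta/\lambda)^{|S|+|T|}x^Sx^T\,\Gamma_{ST}\qquad(x\in\Omega),$$

*where $x^S$ and $x^T$ denote monomials.*

**Proof.** For $a,b\ge0$ we have

$$a^p-b^p-pb^{p-1}(a-b)\ge(p-1)b^{p-1}(\sqrt a-\sqrt b)^2.$$

Indeed, for $b=1$ and $a=t^2$ the difference of the two sides is $t\,[t^{2p-1}-(2p-1)t+2p-2]\ge0$. Sum this inequality over pairs of eigenvalues of $X,Y\succeq0$, weighted by the squared inner products of the eigenvectors. This gives

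$$\mathrm{Tr}X^p-\mathrm{Tr}Y^p-p\,\mathrm{Tr}\,Y^{p-1}(X-Y)\ge(p-1)\mathrm{Tr}\,Y^{p-1}(\sqrt X-\sqrt Y)^2\ge0.\tag{8}$$

Let $N=1$. Write $\sqrt{A(\pm1)}=U\pm V$. Then $A(\theta)=\bar A+\theta(UV+VU)$, where $\bar A=U^2+V^2$. Put

$$R=\begin{pmatrix}U&\lambda V\\ \sqrt{1-\beta^2}\,V&0\end{pmatrix},\qquad\Gamma=R^TR.$$

The required identity follows by multiplying out and using $x^2=1$.

To bound the trace, let $Y=RR^T$ and $X=Y-\lambda^2\mathrm{Diag}(V^2,0)$. Then $X\succeq0$ has the same nonzero eigenvalues as $U^2+(1-\beta^2)V^2\preceq\bar A$. The upper left block of $Y$ is $U^2+\lambda^2V^2\preceq\bar A$. Since $t^{p-1}$ is operator concave and operator monotone (Bhatia (1997), Chapter V), the upper left block of $Y^{p-1}$ is $\preceq\bar A^{p-1}$. So (8) yields

$$\mathrm{Tr}\,\Gamma^p=\mathrm{Tr}\,Y^p\le\mathrm{Tr}\bar A^p+(p-1)\mathrm{Tr}\,\bar A^{p-1}V^2.$$

Next apply (8) to $X=A(\pm1)$ and $Y=\bar A$, and average. The mean of $(\sqrt X-\sqrt Y)^2$ is $(U-\sqrt{\bar A})^2+V^2\succeq V^2$. Hence

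$$\mathbf E\,\mathrm{Tr}A^p\ge\mathrm{Tr}\bar A^p+(p-1)\mathrm{Tr}\,\bar A^{p-1}V^2.$$

This settles $N=1$.

For general $N$, apply this case to the last coordinate, for each value $x'$ of the others. We get a function $A'(x')\succeq0$ of twice the order, with $\mathbf E\,\mathrm{Tr}(A')^p\le\mathbf E\,\mathrm{Tr}A^p$ and

$$A(x',\beta x_N)=\sum_{a,b\in\{0,1\}}(\beta x_N/\lambda)^{a+b}A'_{ab}(x').$$

Both sides are multilinear in $x'$, so the identity also holds at $\beta x'$. Apply the induction hypothesis to $A'$. ∎

**Proposition 2.2** *Let $K\subset E$ contain $Z$ and be given by an LMI of order at most $r$. Let $0<\beta\le1/(5\sqrt{2\ln r})$. Then there is a polynomial $Q_K\ge0$ of degree at most $4d$ such that*

$$\varphi_K(F(\beta x))\le2+Q_K(x)\quad(x\in\Omega),\qquad\mathbf E\,Q_K\le289r^44^{-d}.$$

**Proof.** Write the LMI as $M(w)=M_0+M_1(w)\succeq0$, with $M_1$ linear. Since $B\subset K$, we have $\pm M_1(w)\preceq\|w\|M_0$. After restricting to the range of $M_0$ and rescaling, we may assume that $M_0=I$ and $\|M_1(w)\|_{\rm op}\le\|w\|$.

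Apply Lemma 2.4 to $A=M\circ z$, with $1-1/p=\lambda^2=1/(2\ln r)$. Since $\|A\|_{\rm op}\le2r$, we have $(\mathrm{Tr}\,\Gamma^p)^{1/p}\le2r^2$. Write $\Gamma$ as the Gram matrix of a family of matrices $R_S$. Then $A(\beta x)=R(x)^TR(x)$ on $\Omega$, where

$$R=\sum_jR^{(j)},\qquad R^{(j)}(x)=(\beta/\lambda)^j\sum_{|S|=j}x^SR_S.$$

The sum $\sum_{|S|=j}\|R_S\|^2$ is the trace of a principal submatrix of $\Gamma$ of order at most $r^{j+1}$. By Hölder's inequality it is at most $2r^2\cdot r^{(j+1)(1-1/p)}\le2^{j+2}r^2$. By (1),

$$\|R^{(j)}\|_{L^4}\le2r(\sqrt6\,\beta/\lambda)^j\le2r\,2^{-j}.$$

So $\tilde R=\sum_{j\le d}R^{(j)}$ satisfies $\|R^TR-\tilde R^T\tilde R\|_{L^2}\le16r^22^{-d}$. Also,

$$\|M(F(\beta x))-A(\beta x)\|_{L^2}\le\sqrt r\cdot r\beta^d\le r^22^{-d}.$$

Thus $Q_K(x)=\|M(F(\beta x))-\tilde R(x)^T\tilde R(x)\|^2$ has the stated degree and mean. Finally, $M(F(\beta x))\succeq-\sqrt{Q_K(x)}\,I$, which gives $\varphi_K(F(\beta x))\le1+\sqrt{Q_K(x)}\le2+Q_K(x)$. ∎

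### 2.4 Proof of Theorem 2.1

Let $\ell=\lceil C\ln r\rceil$ with $C$ sufficiently large, and put

$$d=q\ell,\qquad\beta=1/(8C_1d^{5/2}).$$

We claim that every constraint $K$, restricted to $E$, has a polynomial $Q_K\ge0$ of degree at most $2d^2$ with

$$\varphi_K(F(\beta x))\le5+Q_K(x)\quad(x\in\Omega),\qquad\mathbf E\,Q_K\le1/(200r).\tag{9}$$

For type (a), this is Proposition 2.2. For type (b), use Lemma 2.3 and Proposition 2.1 with $q'=q$ and $L=\ell$, recalling that $q\le r$.

For type (c), the polar $K^\circ\subset B$ lies in a subspace of dimension at most $q$. Let $\delta=1/(100r^2)$, and let $\mathcal N\subset K^\circ$ be a $\delta$-net with at most $(3/\delta)^q$ points. Then

$$\varphi_K(w)\le\max_{a\in\mathcal N}a^Tw+1+\delta^2\|w\|^2.$$

Apply Proposition 2.1, with $q'=1$ and $L=d$, to each half-space $\{w:a^Tw\le1\}$, $a\in\mathcal N$. Let $Q_K$ be the sum of the resulting polynomials and $\delta^2\|F(\beta x)\|^2$. Its mean is at most

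$$9r^2d^2\,(300r^22^{-\ell/2})^q+\delta^2r^2\le1/(200r).$$

This proves the claim.

Next we control the projection. The function $e(x)=\pi(z(x))-x$ vanishes on $\Omega'$ and has norm at most $2\sqrt N$. Hence $\mathbf E\|e\|^2\le1/250$. The polynomial $\tilde e(x)=\pi(F(\beta x))-\beta x$ is obtained from $e$ by discarding or shrinking Fourier coefficients, so it obeys the same bound. Put

$$Q=\|\tilde e\|^2+\sum_KQ_K.$$

Then $\deg Q\le2d^2$ and $\mathbf E\,Q\le1/100$.

Let $x\in\Omega$ and $Q(x)\le1$. By (9), the point $w=F(\beta x)/6$ satisfies all the constraints, so $\pi(w)\in G$. Since $-\pi(0)\in G$,

$$\pi(F(\beta x))=6\pi(w)-5\pi(0)\in11G.$$

By (3), $-\tilde e(x)\in2G$. Thus $\beta x\in13G$. Since $d=O(\Lambda)$, the theorem follows. ∎

### 2.5 Consequences for the level of conservativeness

In all our examples, $G_*(\rho)=\{x:\rho\,\nu(x)\le1\}$ for a seminorm $\nu$. Call $w>0$ a *typical bound* if $\nu(x)>w$ on at most a fraction $1/(2000N)$ of $\Omega$. Below, $(\Pi)$ is an approximate robust counterpart of format $(r,q)$, and $J=\lceil C_0\Lambda^2\rceil$.

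**Corollary 2.1** *Let $w$ be a typical bound. Let $\xi$ be a random point of $\Omega$ with $\mathrm{Prob}\{\nu(\xi)\ge W\}\ge1/2$. Assume that $\mathbf E\,Q(\xi)\le20\,\mathbf E\,Q$ for every polynomial $Q$ of degree at most $J$ which is nonnegative on $\Omega$. Then*

$$\mathrm{cons}(\Pi)\ge\frac{W}{C_0\Lambda^{5/2}w}.$$

*The assumption on polynomials holds if $\xi$ is $J$-wise uniform, that is, if any $J$ or fewer of its coordinates are independent uniform signs.*

**Proof.** Let $\rho>\mathrm{cons}(\Pi)$. The set $G=\rho wG^+$ contains $\{\nu\le w\}$, so Theorem 2.1 applies to it. The resulting $Q$ has $\mathbf E\,Q(\xi)\le1/5$. Hence some value of $\xi$ has both $Q(\xi)\le1$ and $\nu(\xi)\ge W$. Since $\nu\le\rho w$ on $G$, we get $W\le C_0\Lambda^{5/2}\rho w$. ∎

**Corollary 2.2** *Let $n\ge1$, and let $w\ge1$ be a typical bound. Let $y$ be a random unit vector with $\|y\|_\infty\le n^{-3/4}$ and with $y^Tx\le\nu(x)$ for all $x$. Assume that an independent copy $y'$ satisfies*

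$$\|y^Ty'\|_{L^j}\le4(j/n)^{3/2},\qquad j=1,2,\dots\tag{10}$$

*Then $\mathrm{cons}(\Pi)\ge cn^{3/4}/(\Lambda^4w)$.*

**Proof.** Put $t=(n/J)^{3/4}/7$. If $t<4$, the claim follows from $\mathrm{cons}(\Pi)\ge1$, so assume $t\ge4$.

Given $y$, let $\xi\in\Omega$ have independent coordinates with mean vector $\theta=ty$. Then $y^T\xi$ has conditional mean $t$ and conditional variance at most $1$. So $\nu(\xi)\ge t/2$ with probability at least $3/4$.

Let $Q\ge0$ on $\Omega$ have degree at most $J$, and take it in multilinear form. Put $s=1+1/J$. By Hölder's inequality and (2),

$$\|Q\|_{L^s}\le e^2\,\mathbf E\,Q,\qquad\text{and so}\qquad\|Q_j\|_{L^2}\le e^2J^{j/2}\,\mathbf E\,Q.$$

For $1\le j\le J$, (10) gives $t^2\|y^Ty'\|_{L^j}\le j/(4eJ)$. Hence

$$\sum_{|S|=j}(\mathbf E\,\theta^S)^2\le\frac{\mathbf E(t^2y^Ty')^j}{j!}\le(4J)^{-j}.$$

By the Cauchy–Schwarz inequality in each degree,

$$\mathbf E\,Q(\xi)=\mathbf E\,Q(\theta)\le e^2\sum_{j\ge0}2^{-j}\,\mathbf E\,Q\le20\,\mathbf E\,Q.$$

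Apply Corollary 2.1 with $W=t/2$. ∎

## 3 Lower bounds for some generic uncertain programs

Throughout this section, $(\Pi)$ is an approximate robust counterpart of format $(r,q)$ and index $\Lambda$. The design variables count towards $r$, so $\ln N\le\Lambda$.

We shall repeatedly use the following consequence of Hoeffding's inequality. For $M$ vectors $y$ of norm at most $1$, all but a fraction $1/(2000N)$ of the points $x\in\Omega$ satisfy

$$\max_y y^Tx\le\sqrt{2\ln(2000NM)}.\tag{11}$$

### 3.1 Robust linear programming

Consider the uncertain inequality

$$u^Tx\le1,\qquad u\in\mathcal V,\tag{12}$$

where $\mathcal V\subset\mathbf R^k$ is a convex body symmetric about the origin. Replacing $\mathcal V$ by its smallest enclosing ellipsoid gives one conic quadratic constraint. By John's theorem, its conservativeness is at most $\sqrt k$. In the worst case, no program of small index does much better.

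**Theorem 3.1** *Let $k\ge2$ be a power of two and let $\Lambda_0\ge1$. There is an explicit symmetric polytope $\mathcal V\subset\mathbf R^k$ such that every $(\Pi)$ for* (12) *with $\Lambda\le\Lambda_0$ satisfies $\mathrm{cons}(\Pi)\ge c\sqrt k/\Lambda_0^4$.*

**Proof.** Let $J_0=\lceil C_0\Lambda_0^2\rceil$, and let $\mathrm{tr}:\mathbf F_k\to\mathbf F_2$ be the field trace. Let $\mathcal V$ be the convex hull of the vectors

$$\xi=\big((-1)^{\mathrm{tr}\,h(a)}\big)_{a\in\mathbf F_k},$$

where $h$ ranges over the polynomials over $\mathbf F_k$ of degree at most $J_0$. Adding a constant of trace one to $h$ changes $\xi$ to $-\xi$, so $\mathcal V$ is symmetric. Here $\nu(x)=\max_{u\in\mathcal V}u^Tx$.

By (11), $C\Lambda_0\sqrt{k\ln k}$ is a typical bound. For uniformly random $h$, interpolation shows that $\xi$ is $J_0$-wise uniform, and $\nu(\xi)=k$. Apply Corollary 2.1 and use $\ln k\le\Lambda_0$. ∎

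### 3.2 Robust conic quadratic programming

The uncertainty set in Theorem 3.1 is complicated. For a conic quadratic constraint, the budgeted set of Bertsimas and Sim (2004) is already enough to force a polynomial loss. Let $n\ge2$ and $k=n^2$. The design consists of vectors $x^1,\dots,x^k\in\mathbf R^n$, and the constraint is

$$\Big\|\sum_{j=1}^ku_jx^j\Big\|\le1,\qquad u\in\mathcal V=\{u:\|u\|_\infty\le1,\ \|u\|_1\le n\}.\tag{13}$$

**Theorem 3.2** *Every $(\Pi)$ for* (13) *satisfies $\mathrm{cons}(\Pi)\ge ck^{1/8}/(\Lambda^4\sqrt{\ln k})$.*

**Proof.** Rescaling the design changes neither the format nor the conservativeness. So we may take

$$\nu(x)=n^{-1/2}\max_{u\in\mathcal V}\Big\|\sum_ju_jx^j\Big\|.$$

The set $\mathcal V$ has at most $(2k)^n$ vertices, each of norm $\sqrt n$. The unit sphere of $\mathbf R^n$ has a $1/2$-net of at most $5^n$ points. By (11), $C\sqrt{n\ln n}$ is a typical bound.

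Split the $k$ indices into $n$ groups of size $n$. Let $u$ have one nonzero entry in each group, with uniformly random position and value $\pm1$. Let $a\in\{-1,1\}^n$ be uniform and independent of $u$. Then $y=u\otimes a/n$ is a unit vector with $\|y\|_\infty=1/n$ and $y^Tx\le\nu(x)$.

For independent copies,

$$\mathbf E\,e^{\pm u^Tu'}=\big(1+(\cosh1-1)/n\big)^n\le2,$$

so $\|u^Tu'\|_{L^j}\le4j$. Also $\|a^Ta'\|_{L^j}\le\sqrt{jn}$. These two bounds give (10), and Corollary 2.2 applies. ∎

### 3.3 Robust semidefinite programming

In both cases below, $X_1(x),\dots,X_n(x)$ are $n\times n$ matrices depending linearly on $x$. The uncertain LMI is

$$I_{2n}+\sum_{j=1}^nu_j\begin{pmatrix}0&X_j(x)\\X_j(x)^T&0\end{pmatrix}\succeq0,\qquad u\in\mathcal V.\tag{14}$$

Thus $\nu(x)=\max_{u\in\mathcal V}\|\sum_ju_jX_j(x)\|_{\rm op}$.

#### 3.3.1 Ellipsoidal uncertainty

**Theorem 3.3** *For all $k\ge1$ and $l\ge2$, there is an explicit $l\times l$ LMI, with the unit ball of $\mathbf R^k$ as perturbation set, for which every $(\Pi)$ satisfies*

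$$\mathrm{cons}(\Pi)\ge\frac{c\,\min(k,l)^{1/4}}{(q\ln r)^4}.$$

**Proof.** Let $n=\min(k,\lfloor l/2\rfloor)$. Take (14) with $\mathcal V$ the unit ball, and with the $n^3$ entries of the $X_j$ as design variables. An identity block and zero perturbation matrices bring the dimensions to $l$ and $k$. Then

$$\nu(x)=\max\{x^T(u\otimes a\otimes b):\|u\|=\|a\|=\|b\|=1\}.$$

Restricting $u,a,b$ to a $1/6$-net of the sphere, with at most $13^n$ points, loses at most a factor $2$. By (11), $C\sqrt n$ is a typical bound.

Let $y=n^{-3/2}\,u\otimes a\otimes b$, where $u,a,b$ are independent uniform sign vectors. Then

$$\|y^Ty'\|_{L^j}=\big(\|u^Tu'\|_{L^j}/n\big)^3\le(j/n)^{3/2}.$$

Apply Corollary 2.2. ∎

**Remark 3.1** For this LMI, bounded conservativeness requires $q\ln r$ to be at least of order $n^{1/16}$. Both parameters must enter such a bound. Let $X(u)=\sum_ju_jX_j(x)$, and let $\mathcal N$ be a $1/2$-net of the sphere with at most $5^n$ points.

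The LMIs $\|X(u)\|_{\rm op}\le1/2$, $u\in\mathcal N$, give conservativeness at most $2$, with $q=1$ and $\ln r=O(n)$. In the spirit of Barvinok (2003), the single convex inequality

$$\sum_{u\in\mathcal N}\mathrm{Tr}\big(4X(u)^TX(u)\big)^{2n}\le1$$

gives conservativeness at most $4$, with $q=4n$ and $r=O(n^3)$. So the least index which allows conservativeness $4$ lies between $cn^{1/16}$ and $Cn$.

#### 3.3.2 Interval uncertainty

Suppose that $\mathcal V$ is a cube and that all perturbation matrices have rank at most $2\mu$. The matrix cube theorem (Ben-Tal and Nemirovski (2002)) gives a semidefinite approximation of polynomial size with conservativeness at most $\frac\pi2\sqrt{2\mu}$. Programs of polynomial size and bounded $q$ cannot lower the exponent.

**Theorem 3.4** *Let $\mu\ge2$ be an integer and let $n=\mu^3$. There is an LMI* (14) *with $\mathcal V=[-1,1]^n$, with $\mu^4$ design variables and with $\mathrm{rank}\,X_j(x)\le\mu$ for all $j$ and $x$, for which every $(\Pi)$ satisfies $\mathrm{cons}(\Pi)\ge c\sqrt\mu/\Lambda^4$.*

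**Proof.** We may assume that $\mu$ is large. Index the $N=n\mu$ design variables by pairs $e=(j,i)$ with $j\le n$ and $i\le\mu$, and write $j_e=j$. Choose $a_e,b_e\in\{1,\dots,n\}$ independently and uniformly. Form $X_j(x)$ by adding $x_e$ in position $(a_e,b_e)$ for each $e$ with $j_e=j$. Its rank is at most $\mu$.

*A random vertex with large $\nu$.* For independent uniform sign vectors $u,v,v'$, put $\xi_e=u_{j_e}v_{a_e}v'_{b_e}$. Then

$$\nu(\xi)\ge\frac1n\,v^T\Big(\sum_ju_jX_j(\xi)\Big)v'=\mu.$$

A nonempty product of distinct coordinates of $\xi$ has mean zero unless each value of $j_e$, of $a_e$ and of $b_e$ occurs in it an even number of times. At most $(n\mu^2)^t$ sets of $2t$ indices satisfy the first condition. Each satisfies the other two with probability at most $(2t/n)^{2t}$. So the expected number of such sets with $0<2t\le\sqrt\mu/2$ is at most $\sum_t(4t^2/\mu)^t\le1/3$. With probability at least $2/3$, the vector $\xi$ is therefore $\lfloor\sqrt\mu/2\rfloor$-wise uniform.

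*A typical bound.* Let $x\in\Omega$ also be uniformly random. Consider $u\in\{-1,1\}^n$ and $v,v'\in\{0,\pm1\}^n$, where $v$ and $v'$ have $s\ge1$ and $t\ge1$ nonzero entries. We claim that, with probability at least $1-n^{-3}$, all such triples satisfy

$$\sum_ex_eu_{j_e}v_{a_e}v'_{b_e}\le C\sqrt{\mu st\ln n}.\tag{15}$$

If $\mu st\ge n^2$, the terms are independent, centered and bounded by $1$, with total variance $\mu st/n\ge n$. By Bernstein's inequality, the sum exceeds $C\sqrt{\mu st}$ with probability at most $e^{-10n}$. There are at most $18^n$ triples.

If $\mu st<n^2$, bound the sum by its number of nonzero terms. This number is binomial with mean $\mu st/n\le\sqrt{\mu st}$. By Chernoff's bound and a union bound over supports, with probability at least $1-n^{-4}$ it is always at most

$$C\big(\sqrt{\mu st}+\max(s,t)\ln n\big).$$

Except with probability $2n2^{-6\mu}$, no value occurs more than $6\mu$ times among the $a_e$ or among the $b_e$. In that case the number of nonzero terms is also at most $6\mu\min(s,t)$. The smaller of $\max(s,t)\ln n$ and $\mu\min(s,t)$ is at most $\sqrt{\mu st\ln n}$. This proves the claim.

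Now take a unit vector whose entries have moduli $h_1\ge\dots\ge h_n$, and put $h_{n+1}=0$. The vector is a nonnegative combination of normalized vectors from $\{0,\pm1\}^n$, with coefficient sum

$$\sum_s(h_s-h_{s+1})\sqrt s\le\sum_sh_s/\sqrt s\le\sqrt{1+\ln n}.$$

Hence (15) implies $\nu(x)\le w:=C\sqrt\mu\,(\ln n)^{3/2}$. By Markov's inequality, with probability at least $1/2$ over the positions, $\nu>w$ on at most a fraction $2n^{-3}\le1/(2000N)$ of $\Omega$.

*Conclusion.* Fix positions with both properties. If $\Lambda^4\ge\sqrt\mu$, there is nothing to prove. Otherwise $J\le C\mu^{1/4}\le\sqrt\mu/2$, and Corollary 2.1 gives

$$\mathrm{cons}(\Pi)\ge\frac{c\sqrt\mu}{\Lambda^{5/2}(\ln n)^{3/2}}\ge\frac{c\sqrt\mu}{\Lambda^4}.\qquad∎$$
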